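# Active-Power Optimal Power Flow Without Communication by Means of Phase Shifters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase shifters are known to turn the active-power optimal power flow (OPF) problem into a convex program. This paper shows that they can also make the network solve that program by itself. We give a memoryless law for an ideal phase shifter that uses only its own measurements and the data of its own line. With one such device per line, local generator and voltage controllers, and a common clock, a lossy network of arbitrary topology under droop dynamics converges from every initial state to a global OPF solution. No message is exchanged. We assume strongly convex costs, positive nodal prices, and lines that can deliver power both ways within limits metered at one end. Two converse results are also proved. First, consider schemes that run at unit voltages and nominal frequency, depend continuously on the costs, and remain correct when two copies of the network are cross-connected. The least number of phase shifters for such a scheme is exactly the number of lines minus the independence number of the network. Second, if reactive injections are prescribed, no continuous scheme can make all its steady states optimal, even on a four-bus path.**

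## I. Introduction

The OPF problem seeks the cheapest operating point of a power network subject to the power flow equations and operating limits. The papers [2], [3] show that phase shifters on the lines outside a spanning tree remove its nonconvex cycle constraints. Sojoudi and Lavaei [1] study the resulting active-power problem, and give conditions under which its second-order cone program (SOCP) relaxation is exact without relaxing the balance equations. The convex problem must still be solved, centrally or by message passing [4], each time the data change.

Another line of work asks how much of this computation can be left to the physics. The papers [5], [6] show that frequency droop solves an economic dispatch problem without communication in lossless networks whose line limits do not bind. There, a single price suffices, and the frequency carries it. Losses and congestion give each bus its own price. The controllers in [7], [8], [9], which address congestion, losses or AC constraints, all use a communication network. The work [10] proves that a class of local voltage controllers can fail even to reach a feasible point.

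This paper shows that phase shifters remove the need for communication in the problem of [1]. They can be controlled so that *the phase of each bus is a fixed multiple of the logarithm of its price*. The results are as follows.

- Under two assumptions stated in Section III, local laws drive any lossy mesh network to a global OPF solution, while respecting generator, voltage and line limits at all times (Theorem 1). Inertia is allowed under additional conditions.
- With fixed voltage magnitudes and no inertia, the accumulated cost exceeds that of solving OPF at every instant by at most a constant, however fast the data vary (Theorem 2).
- A network with $n$ buses, $m$ lines and independence number $\operatorname{ind}(\mathcal G)$ is convexified by $m-n+1$ phase shifters. Eliminating communication, in the sense of Definition 3, takes exactly $m-\operatorname{ind}(\mathcal G)$ of them (Theorem 3).
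- With prescribed reactive injections, no number of phase shifters suffices for a continuous scheme (Theorem 4).

To our knowledge, Theorem 1 gives the first communication-free controller that reaches the exact optimum of a mesh AC network with both losses and congestion.

Several ingredients are classical. Brownlee [11] expressed the ratio of incremental costs across a line through its angle and its reactance-to-resistance ratio. Angle droop against a common clock appears in [12]. Our convergence proofs adapt saddle-point dynamics [13] and the analysis of damped gradient systems [14], and Theorem 2 is a drift argument in the spirit of [15]. The lower bounds draw on the dimension theory of message spaces [16] and on covering arguments from distributed computing [17].

Notations: The symbol "i" denotes the imaginary unit, $\measuredangle z$ the angle of $z$, and $\mathbf 1$ the all-ones vector. Vector inequalities are componentwise. The number $\operatorname{ind}(\mathcal G)$ is the largest size of a set of pairwise nonadjacent vertices of the graph $\mathcal G$.

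## II. Illustrative Example

Take the three-bus cycle of [1], whose impedances $z=r+\mathrm ix$ are

$$z_{12}=0.3+\mathrm i,\qquad z_{23}=0.4+\mathrm i,\qquad z_{31}=0.5+\mathrm i .$$

Suppose that the optimal nodal prices are $(\lambda_1,\lambda_2,\lambda_3)=(1,1.2,1.1)$ and that no line is congested. The optimal angle $\alpha_{kl}$ across a line minimizes the value $\lambda_kP_{kl}+\lambda_lP_{lk}$ of the power entering it, so

$$\tan\alpha_{kl}=\frac{x_{kl}}{r_{kl}}\,\frac{\lambda_l-\lambda_k}{\lambda_l+\lambda_k}. \tag{1}$$

This gives $(\alpha_{12},\alpha_{23},\alpha_{31})\approx(16.86^\circ,-6.20^\circ,-5.44^\circ)$. The angles add up to about $5.2^\circ$, which phase shifters must absorb. The flows do not depend on how this amount is divided among the three lines.

We use this freedom to give bus $k$ the phase $\theta_k=-c\log\lambda_k$. For $c=1.25$ radians, the bus phases are $(0,-13.06^\circ,-6.83^\circ)$ and the shifts are $(-3.80^\circ,-0.03^\circ,-1.39^\circ)$. Equation (1) becomes

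$$\tan\alpha_{kl}=\frac{x_{kl}}{r_{kl}}\tanh\frac{\theta_k-\theta_l}{2c}.$$

No price, load or cost appears in this relation, so each phase shifter can enforce it alone. Each generator can then read its price from its own phase. Moreover, a bus that is short of power slows down. Its phase falls, its price rises, and power is drawn toward it. Hence the ordinary frequency dynamics perform the price update.

## III. Main Results

### A. Optimal Power Flow

Let $\mathcal G$ be a connected simple graph with bus set $\mathcal N$ of size $n\ge2$ and line set $\mathcal L$ of size $m$. Each line is listed once, as $e=(k,l)$, and has an ideal phase shifter with shift $\sigma_e$ at its end $k$. Its impedance is $z_e=r_e+\mathrm ix_e$ with $r_e,x_e>0$. Put $y_e=1/z_e$, $\phi_e=\measuredangle z_e$ and $g_e=|y_e|\cos\phi_e$.

The voltage of bus $k$ is $\sqrt{v_k}\,e^{\mathrm i\theta_k}$. With the line angle $\alpha_e=\theta_k-\sigma_e-\theta_l$, the powers entering the line are

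$$\begin{aligned}P_{kl}&=g_ev_k-|y_e|\sqrt{v_kv_l}\cos(\phi_e+\alpha_e),\\ P_{lk}&=g_ev_l-|y_e|\sqrt{v_kv_l}\cos(\phi_e-\alpha_e).\end{aligned} \tag{2}$$

OPF with variable phase shifters minimizes $f(\mathbf P_G)=\sum_kf_k(P_{G_k})$ over $\mathbf P_G$, $\mathbf v$ and $\boldsymbol\alpha$ subject to

$$P_{G_k}-P_{D_k}=\sum_{l\text{ adjacent to }k}P_{kl},\qquad k\in\mathcal N, \tag{3a}$$

$$P_k^{\min}\le P_{G_k}\le P_k^{\max},\qquad v_k^{\min}\le v_k\le v_k^{\max},\qquad k\in\mathcal N, \tag{3b}$$

$$p_e^{\min}\le P_{kl}\le p_e^{\max},\qquad e=(k,l)\in\mathcal L. \tag{3c}$$

The costs $f_k$ are differentiable and strongly convex, all limits are finite, and $v_k^{\min}>0$. The limits in (3b) may coincide, which covers fixed loads and fixed magnitudes.

The feasible set is that of [1], except that each line limit is metered at one end rather than at both. For fixed magnitudes, under Assumption 1 of [1], the two kinds of limit select the same intervals of angles with $|\alpha_e|\le\phi_e$. The solutions found below use only such angles.

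*Assumption 1:* For all magnitudes allowed by (3b), each line can deliver power in both directions. That is, (3c) admits an angle with $P_{kl}<0$ and an angle with $P_{lk}<0$.

Since $P_{kl}+P_{lk}\ge0$, this assumption implies

$$p_e^{\min}<0<p_e^{\max},\qquad P_{kl}\big|_{\alpha_e=-\phi_e}<0<P_{kl}\big|_{\alpha_e=\phi_e}. \tag{4}$$

Write $u=g_ev_k-p$. On the cone $\mathcal C_e=\{(p,v_k,v_l):v_k,v_l\ge0,\ u^2\le|y_e|^2v_kv_l\}$, define

$$h_e(p,v_k,v_l)=g_ev_l-u\cos2\phi_e-\sin2\phi_e\sqrt{|y_e|^2v_kv_l-u^2}. \tag{5}$$

*Lemma 1:* The following statements hold.

1. The function $h_e$ is convex, positively homogeneous, and smooth in the interior of $\mathcal C_e$. It is affine on a segment only if the endpoints are proportional. Moreover, $p+h_e\ge0$.
2. Every angle satisfies $P_{lk}\ge h_e(P_{kl},v_k,v_l)$. If $|\alpha_e|<\phi_e$, then equality holds and $(P_{kl},v_k,v_l)$ is interior to $\mathcal C_e$.
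3. Let Assumption 1 hold, fix $\mathbf v$ within its limits, and let $\lambda_k,\lambda_l>0$. The unique minimizer of $\lambda_kp+\lambda_lh_e$ subject to (3c) is obtained by evaluating $P_{kl}$ at the angle (1) and clipping it to $[p_e^{\min},p_e^{\max}]$. It is realized by a unique angle with $|\alpha_e|<\phi_e$.

*Proof:* The expression under the root in (5) is a Lorentzian quadratic form. By the reverse triangle inequality, its square root is concave on $\mathcal C_e$, and strictly so except along rays.

Expanding $\cos(2\phi_e-(\phi_e+\alpha_e))$ in (2) gives (5), with the root replaced by $|y_e|\sqrt{v_kv_l}\sin(\phi_e+\alpha_e)$. This proves Part 2. It also shows that every pair $(p,h_e)$ comes from an angle, whence $p+h_e\ge0$.

Finally, $h_e$ is strictly convex in $p$, and

$$\frac{\partial h_e}{\partial p}=-\frac{\sin(\phi_e-\alpha_e)}{\sin(\phi_e+\alpha_e)}.$$

This equals $-\lambda_k/\lambda_l$ at the angle (1), which lies in $(-\phi_e,\phi_e)$. Clipping moves $p$ toward $0$. By (4) and the strict monotonicity of $P_{kl}$ on that interval, the angle stays in it. ∎

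Let $\mathcal X$ be the compact convex set of all $X=(\mathbf P_G,\mathbf p,\mathbf v)$ that satisfy (3b), $p_e^{\min}\le p_e\le p_e^{\max}$ and $(p_e,v_k,v_l)\in\mathcal C_e$. Define the surplus of bus $k$ and the Lagrangian by

$$\Delta_k(X)=P_{G_k}-P_{D_k}-\sum_{e=(k,l)}p_e-\sum_{e=(j,k)}h_e,\qquad L(X,\boldsymbol\lambda)=f(\mathbf P_G)-\boldsymbol\lambda\cdot\boldsymbol\Delta(X).$$

The Lagrangian is convex in $X$ whenever $\boldsymbol\lambda\ge0$.

*Definition 1:* A pair $(X^*,\boldsymbol\lambda^*)$ is a *price equilibrium* if $\boldsymbol\lambda^*>0$, $\boldsymbol\Delta(X^*)=0$, and $X^*$ minimizes $L(\cdot,\boldsymbol\lambda^*)$ over $\mathcal X$.

*Assumption 2 (positive prices):* A price equilibrium exists.

*Lemma 2:* Under Assumption 1, every price equilibrium is a global solution of OPF. Moreover, Assumption 2 holds if the following conditions are all met:

- some $X\in\mathcal X$ has $\boldsymbol\Delta(X)>0$;
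- all marginal costs are positive within the generator limits;
- $P_k^{\min}\le P_{D_k}$ at every bus, strictly at one bus at least.

*Proof:* By Lemma 1, $X^*$ is realized by line angles and satisfies (3). Any feasible point of OPF gives an $X\in\mathcal X$ with $\boldsymbol\Delta(X)\ge0$. Its cost is therefore at least $L(X,\boldsymbol\lambda^*)\ge f(\mathbf P_G^*)$.

For the second claim, minimize $f$ over $\mathcal X$ subject to $\boldsymbol\Delta\ge0$. Slater's condition gives a saddle point $(X^*,\boldsymbol\lambda^*)$ with $\boldsymbol\lambda^*\ge0$. By complementary slackness, it suffices to show that $Z=\{k:\lambda_k^*=0\}$ is empty.

Suppose that it is not. All generators in $Z$ are at their lower limits. Hence the total power that $Z$ injects into the lines is nonpositive, and it is negative if $Z=\mathcal N$. Lines inside $Z$ contribute a nonnegative amount to this total. A line with exactly one end in $Z$ minimizes the injection at its other end, which is then negative by Assumption 1. Its injection at the end in $Z$ is thus positive. Since $\mathcal G$ is connected, this is a contradiction. ∎

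Assumption 2 therefore holds whenever generation is costly and can be turned down, and the loads can be served with some reserve.

### B. Local Control Laws

We use the structure-preserving model [18]:

$$M_k\ddot\theta_k+D_k\dot\theta_k=P_{G_k}-P_{D_k}-\sum_{l\text{ adjacent to }k}P_{kl}, \tag{6}$$

where $M_k\ge0$ and $D_k>0$. The case $M_k=0$ describes droop-controlled inverters and frequency-dependent loads. Phases are real numbers measured against a common clock, so all devices count full turns consistently. Phase shifters and generators follow their set points instantly, and the shifts are not limited in range.

Fix a constant $c>0$ and gains $\beta_k>0$, and write

$$\lambda_k=e^{-\theta_k/c}.$$

The control laws are as follows.

- *Phase shifter $e=(k,l)$:* Compute
$$\hat\alpha_e=\arctan\Big(\frac{x_e}{r_e}\tanh\frac{\theta_k-\theta_l}{2c}\Big). \tag{7}$$
Let $\alpha_e$ be the nearest angle in $(-\phi_e,\phi_e)$ that satisfies (3c), and set $\sigma_e=\theta_k-\theta_l-\alpha_e$.
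- *Generator $k$:* Produce
$$P_{G_k}=\arg\min\{f_k(p)-\lambda_kp:\ P_k^{\min}\le p\le P_k^{\max}\}. \tag{8}$$
- *Voltage regulator $k$:* Run the integrator
$$\dot v_k=-\beta_kG_k,\qquad G_k=\sum_{e=(j,l):\ k\in\{j,l\}}\lambda_l\frac{\partial h_e}{\partial v_k}, \tag{9}$$
stopping it whenever it would leave $[v_k^{\min},v_k^{\max}]$.

The voltage and current at one terminal of a line determine the voltage at the other terminal. Hence both ends of $e=(k,l)$ can measure $v_k$, $v_l$, $\alpha_e$ and $\theta_l$, and these laws need no communication. No controller knows the topology, another bus's load, or another generator's cost.

By Lemma 1, the laws (7) and (8) define a locally Lipschitz map $X(\boldsymbol\theta,\mathbf v)\in\mathcal X$, and the right side of (6) equals $\Delta_k(X)$. The closed loop is a locally Lipschitz system projected onto a box. Its solutions are therefore unique and depend continuously on the initial state [19]. They exist for all time because $\boldsymbol\Delta$ is bounded. The limits (3b) and (3c) hold at every instant by construction.

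For the current $\mathbf v$, the point $X=X(\boldsymbol\theta,\mathbf v)$ minimizes $L(\cdot,\boldsymbol\lambda)$ in $(\mathbf P_G,\mathbf p)$, and the cone constraints are inactive there. Also, $G_k=\partial L/\partial v_k$. Convexity then gives

$$L(X',\boldsymbol\lambda)\ge L(X,\boldsymbol\lambda)+\sum_kG_k(v_k'-v_k)\qquad\text{for all }X'\in\mathcal X. \tag{10}$$

At a rest point, $\boldsymbol\Delta=0$ and the last sum is nonnegative, so $(X,\boldsymbol\lambda)$ is a price equilibrium. Conversely, every price equilibrium gives a rest point with $\theta_k^*=-c\log\lambda_k^*$.

### C. Global Convergence

*Theorem 1:* Under Assumptions 1 and 2, the closed loop converges to a global solution of OPF, at nominal frequency, in each of the following cases.

- (a) All $M_k$ are zero. The initial phases, the initial magnitudes within their limits, and the constants $c,\beta_k,D_k>0$ are arbitrary.
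- (b) The magnitudes are fixed, the $M_k$ are arbitrary, and the trajectory satisfies
$$\limsup_{t\to\infty}M_k|\dot\theta_k|<cD_k,\qquad k\in\mathcal N. \tag{11}$$
Condition (11) holds for every initial state if $cD_k^2>M_k\max_{\mathcal X}|\Delta_k|$ for all $k$.
- (c) $M_k=TD_k$ for a common $T>0$, and $\theta+T\dot\theta$ is used in place of $\theta$ in (7) and in the prices. The magnitudes may vary, and the initial state is arbitrary as in (a).

*Proof:* Let $(X^*,\boldsymbol\lambda^*)$ be a price equilibrium with cost $f^*$, and define

$$\Phi(\boldsymbol\theta)=\sum_kD_k\big[c(\lambda_k-\lambda_k^*)+\lambda_k^*(\theta_k-\theta_k^*)\big].$$

This function is coercive and nonnegative, and it vanishes only at $\boldsymbol\theta^*$. Its partial derivatives are $D_k(\lambda_k^*-\lambda_k)$.

*Case (a).* Put $\Psi=\Phi+\sum_k(v_k-v_k^*)^2/(2\beta_k)$. Stopping an integrator at a limit can only decrease $\dot\Psi$. Using (10) with $X'=X^*$, we obtain for almost every $t$

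$$\begin{aligned}\dot\Psi&\le(\boldsymbol\lambda^*-\boldsymbol\lambda)\cdot\boldsymbol\Delta(X)+\sum_kG_k(v_k^*-v_k)\\&\le(\boldsymbol\lambda^*-\boldsymbol\lambda)\cdot\boldsymbol\Delta(X)+f^*-L(X,\boldsymbol\lambda)\\&=f^*-L(X,\boldsymbol\lambda^*)\ \le\ 0.\end{aligned} \tag{12}$$

Thus the trajectory is bounded. Its limit set is nonempty, compact and invariant, and $\Psi$ is constant on it.

Consider a trajectory in this limit set. By (12), $X(t)$ minimizes $L(\cdot,\boldsymbol\lambda^*)$ for all $t$. Each convex summand of $L$ is then affine between $X(t)$ and $X^*$. Strong convexity, Lemma 1 and connectivity give

$$\mathbf P_G(t)=\mathbf P_G^*,\qquad(\mathbf p(t),\mathbf v(t))=\tau(t)(\mathbf p^*,\mathbf v^*)$$

for a continuous scalar $\tau(t)>0$. With $\mathbf P^*=\mathbf P_G^*-\mathbf P_D$, homogeneity and the equality $L(X,\boldsymbol\lambda^*)=f^*$ yield

$$D_k\dot\theta_k=(1-\tau)P_k^*,\qquad(1-\tau)\,\boldsymbol\lambda^*\cdot\mathbf P^*=0. \tag{13}$$

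We claim that this trajectory is at rest. If $\mathbf P^*=0$, then $\dot{\boldsymbol\theta}=0$ and the total loss is zero. Each nonnegative function $p+h_e$ then vanishes at an interior point of its cone, so its gradient vanishes there. Hence all $G_k$ are zero and $\dot{\mathbf v}=0$.

If $\mathbf P^*\ne0$, it suffices to show that $\tau\equiv1$. A constant $\tau\ne1$ would make $\boldsymbol\theta$ unbounded by (13). Suppose that $\tau$ is not constant. The line limits are nonzero, so only finitely many values of $\tau$ put a line at a limit. There is thus an open time interval on which $\tau\ne1$ and $\alpha_e=\hat\alpha_e$ for all $e$.

The angle $\alpha_e$ is unchanged when $(p_e,v_k,v_l)$ is scaled. By (7), all phase differences are constant on this interval. By (13), $P_k^*/D_k$ is then independent of $k$, and $\boldsymbol\lambda^*\cdot\mathbf P^*=0$. This forces $\mathbf P^*=0$, a contradiction. The claim follows.

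The limit set therefore contains a rest point, which is itself a price equilibrium. Define $\Psi$ with respect to that point. Along the original trajectory, $\Psi$ is nonincreasing and tends to zero on a sequence of times. Hence the trajectory converges to this point, which is optimal by Lemma 2.

*Case (b).* Write $\omega_k=\dot\theta_k$, and define

$$F(\boldsymbol\lambda)=f^*-\min_{X\in\mathcal X}L(X,\boldsymbol\lambda).$$

This function is convex and nonnegative, with $F(\boldsymbol\lambda^*)=0$. For $\boldsymbol\lambda>0$, the minimizer is unique and is the one produced by (7) and (8). Hence $\nabla F=\boldsymbol\Delta$. Put

$$E=cF+\frac12\sum_kM_k\lambda_k\omega_k^2,\qquad\Psi=\Phi+\sum_kM_k(\lambda_k^*-\lambda_k)\omega_k.$$

Equation (6) and the relation $\dot\lambda_k=-\lambda_k\omega_k/c$ give

$$\dot E=-\sum_k\lambda_k\omega_k^2\Big(D_k+\frac{M_k\omega_k}{2c}\Big), \tag{14}$$

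$$\dot\Psi=(\boldsymbol\lambda^*-\boldsymbol\lambda)\cdot\nabla F+\frac1c\sum_kM_k\lambda_k\omega_k^2\le-F+\frac1c\sum_kM_k\lambda_k\omega_k^2.$$

Let $K=\max_k2(1+M_k/c)/D_k$. By (11), for all large $t$,

$$\frac{d}{dt}(\Psi+KE)\le-F-\sum_k\lambda_k\omega_k^2. \tag{15}$$

Up to bounded terms, $\Psi$ equals $\sum_k[(cD_k-M_k\omega_k)\lambda_k+D_k\lambda_k^*\theta_k]$. By (11), this is bounded below and coercive in $\boldsymbol\theta$, uniformly for large $t$. Since $E\ge0$, inequality (15) shows that $\boldsymbol\theta$ is bounded and that $F$ and $\omega_k^2$ are integrable in time. They are also uniformly continuous in time by (6), so they tend to zero.

Any limit point of $\boldsymbol\theta$ minimizes $F$, so $\boldsymbol\Delta=0$ there and it is a rest point. Choose it as $\boldsymbol\theta^*$. Then $\Psi+KE$ is eventually nonincreasing and tends to zero on a sequence of times. It follows that $\Phi\to0$, which is the desired convergence.

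Finally, (6) implies $\limsup|\omega_k|\le\max_{\mathcal X}|\Delta_k|/D_k$. This proves the sufficient condition for (11).

*Case (c).* The variables $\eta_k=\theta_k+T\dot\theta_k$ satisfy $D_k\dot\eta_k=\Delta_k(X(\boldsymbol\eta,\mathbf v))$. By Case (a), $(\boldsymbol\eta,\mathbf v)$ converges to a rest point. The stable equation $T\dot{\boldsymbol\theta}+\boldsymbol\theta=\boldsymbol\eta$ gives the same limit for $\boldsymbol\theta$. ∎

For $M_k/D_k=0.5$ s and $c=1.25$, condition (11) asks that frequency deviations eventually stay below about $0.4$ Hz. Uncontrolled lossy networks admit no general energy function [20]. Identity (14) shows that the law (7) creates an exact one in this frequency band, whatever the size of the losses.

*Remark 1:* Suppose that the magnitudes are fixed and that generator $k$ misreads its phase by a constant $\epsilon_k$, with $|\epsilon_k|\le\epsilon$. In (8), this is the same as multiplying $f_k$ by $e^{\epsilon_k/c}$. Under the sufficient conditions of Lemma 2, Theorem 1 still gives convergence to a feasible point. If the costs are nonnegative, that point is optimal within the factor $e^{2\epsilon/c}$.

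### D. Time-Varying Data

Tracking bounds such as those of [9] grow with the speed at which the optimum moves. The next bound, which concerns accumulated cost and energy, does not.

*Theorem 2:* Let Assumption 1 hold, let the magnitudes be fixed, and let all $M_k$ be zero. Let the loads, costs, generator limits and set of lines in service vary piecewise continuously in time. Consider any measurable schedule $\mathbf P_G'(t)$ that is feasible for OPF at every instant. Along the closed loop, for every $T$,

$$\int_0^Tf(\mathbf P_G)\,dt\le\int_0^Tf(\mathbf P_G')\,dt+c\sum_kD_k\lambda_k(0).$$

Suppose also that, at every instant, $f$ varies by at most $C$ over $\mathcal X$ and some $X'\in\mathcal X$ has $\boldsymbol\Delta(X')\ge\epsilon\mathbf 1$, for a fixed $\epsilon>0$. Then the accumulated energy shortfall $-\int_0^T\Delta_k\,dt$ of each bus is bounded above independently of $T$.

*Proof:* Put $S=\sum_kD_k\lambda_k$, so that $c\dot S=-\boldsymbol\lambda\cdot\boldsymbol\Delta(X)$. Inequality (10) reads

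$$f(\mathbf P_G)+c\dot S\le L(X',\boldsymbol\lambda),\qquad X'\in\mathcal X.$$

For the point given by the schedule, the right side is at most $f(\mathbf P_G')$. Integration proves the first claim, since $S(T)>0$.

For the point with reserve $\epsilon$, we obtain $c\dot S\le C-\epsilon S/\max_kD_k$. Hence $S$, and with it every $\lambda_k$, is bounded above. The shortfall equals $cD_k\log(\lambda_k(T)/\lambda_k(0))$. ∎

### E. Minimum Number of Phase Shifters

We now allow arbitrary controllers and an arbitrary placement. Each of the $2m$ line terminals is either *direct* or *shifted*. A direct terminal has the phasor of its bus. A shifted terminal has the magnitude of its bus and a free phase, and costs one phase shifter. The angle $\alpha_e$ is the difference of the two terminal phases.

*Definition 2:* The *data* of bus $k$ are its cost, load and limits. Its *view* consists of its voltage, its output, and the phasors at both terminals of each incident line. A *scheme* specifies a set of accepted views for every bus and every value of that bus's data. A *steady state* is a choice of constant phasors and outputs that satisfies the balance equations and is accepted by every bus.

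Any collection of time-invariant controllers without communication defines a scheme: a bus accepts a view if its controller can be at rest there. The controllers may have arbitrary internal states. If they converge to an optimum from every initial state, then every steady state must be optimal.

For a line $e=(k,l)$, let $\mathcal G_e$ be obtained from two copies of $\mathcal G$ by replacing the lines $(k,l)$ and $(k',l')$ with $(k,l')$ and $(k',l)$. Every bus keeps its controller and the hardware at its terminals.

*Definition 3:* A scheme is *valid* if it has the following properties.

1. *Correctness:* For all data satisfying Assumption 2, a steady state exists, and every steady state solves the OPF problem (3).
2. *Modularity:* On each $\mathcal G_e$, for all data satisfying Assumption 2, every steady state solves OPF.
3. *Continuity:* Let quadratic costs depend continuously on a parameter in an open cube, with the other data fixed. If Assumption 2 holds throughout and no generator or line limit is active at the optimum, then a steady state can be chosen continuously in the parameter.

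Modularity is automatic for a scheme that works on every network using only the data of a bus and of its own lines. It also follows from correctness when $\mathcal G$ is a tree, because $\mathcal G_e$ then consists of two copies of $\mathcal G$.

*Theorem 3:* Fix all voltage magnitudes at $1$, and let Assumption 1 hold. The least number of phase shifters with which $\mathcal G$ admits a valid scheme is

$$m-\operatorname{ind}(\mathcal G).$$

This number is attained by controllers that converge from every initial state under Assumption 2, provided that the buses of a maximum independent set can impose their own phases, as grid-forming inverters do.

*Proof:* *Sufficiency.* With fixed magnitudes, the phase shifter law clips (7) to a fixed interval, which either end of the line can do. Choose a maximum independent set $I$. Place one shifter on each line, at the end in $I$ whenever there is one.

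All terminals at a bus $k\in I$ are then shifted, so no other bus reads $\theta_k$. Keep $\theta_k$ as an internal state obeying $D_k\dot\theta_k=\Delta_k$, and give the bus the phase of one of its terminals. The shifter at that terminal can be removed. Adjust the other shifts at $k$ so that every terminal phasor is unchanged.

This saves $|I|$ shifters and preserves the dynamics of Theorem 1(a). Rest points are price equilibria on every network, which gives correctness and modularity. For continuity, note that $\mathbf P_G^*$ is the unique minimizer of a strongly convex function over a fixed compact convex set. It is thus continuous in the costs, and so are the prices $\lambda_k^*=f_k'(P_{G_k}^*)$, which determine the steady state.

*Necessity, Step 1: a family of instances.* Define

$$A_e(w)=\arctan\big(\tan\phi_e\tanh(w/2)\big).$$

For $\mathbf s$ in a small open cube around $0\in\mathbb R^n$, the angles $\alpha_e=A_e(s_l-s_k)$ satisfy (3c) strictly. Let $P_k(\mathbf s)$ be the resulting injections. Take zero loads and generator limits $\pm R$, where $R$ exceeds every possible injection in absolute value. Take the costs

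$$f_k(p)=e^{s_k}p+\epsilon\,(p-P_k(\mathbf s))^2,$$

where $\epsilon>0$ is small enough to keep all marginal costs positive. By Lemma 2, applied to each component if necessary, Assumption 2 holds for any combination of such bus data, on $\mathcal G$ and on each $\mathcal G_e$.

By (1), the chosen angles minimize $\sum_ke^{s_k}P_k$, uniquely modulo $2\pi$. They also annihilate the quadratic terms, so they are the only optimal angles.

Take a valid scheme and a continuous selection of its steady states. Let $\vartheta_{ek}(\mathbf s)$ be the phase of the terminal of $e$ at $k$. Then

$$\vartheta_{ek}(\mathbf s)-\vartheta_{el}(\mathbf s)=A_e(s_l-s_k)+2\pi N_e, \tag{16}$$

where the integer $N_e$ is constant by continuity.

*Step 2: the phasors of a line determine its prices.* Suppose that $s_l-s_k=s_l'-s_k'$ and $\vartheta_{ek}(\mathbf s)=\vartheta_{ek}(\mathbf s')$. By (16), the two steady states agree at both terminals of $e$. Put the data and state for $\mathbf s$ on the first copy in $\mathcal G_e$, and those for $\mathbf s'$ on the second. No view changes, so this is a steady state. By modularity it is optimal.

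No limit is active, so the derivative of the cost with respect to the angle of the line $(k,l')$ vanishes:

$$e^{s_k}\frac{\partial P_{kl}}{\partial\alpha_e}+e^{s_l'}\frac{\partial P_{lk}}{\partial\alpha_e}=0.$$

The same equation holds with $s_l$ in place of $s_l'$, and $\partial P_{lk}/\partial\alpha_e\ne0$. Therefore $s_l=s_l'$ and $s_k=s_k'$.

*Step 3: $\vartheta_{ek}$ depends only on $(s_k,s_l)$.* By Step 2, the continuous function $t\mapsto\vartheta_{ek}(\mathbf s+t\mathbf 1)$ is injective near $t=0$. Its range therefore contains a neighborhood of $\vartheta_{ek}(\mathbf s)$.

Let $\mathbf s'$ be close to $\mathbf s$, with the same coordinates $k$ and $l$. Then $\vartheta_{ek}(\mathbf s')=\vartheta_{ek}(\mathbf s+t\mathbf 1)$ for some $t$, and Step 2 gives $t=0$. Thus $\vartheta_{ek}$ is locally constant, hence constant, on each slice of the cube with $(s_k,s_l)$ fixed. By (16), the same is true of $\vartheta_{el}$.

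*Step 4: hubs.* Call a bus a *hub* if it has at least two direct terminals. Let $k$ be a hub with direct terminals toward the distinct buses $j$ and $l$. By Step 3, its phase depends only on $(s_k,s_j)$, and also only on $(s_k,s_l)$. It is therefore a function $\Theta_k(s_k)$.

If a line with two direct terminals joined two hubs, then (16) would read

$$\Theta_k(s_k)-\Theta_l(s_l)=A_e(s_l-s_k)+2\pi N_e.$$

Mixed differences of the left side vanish, so $A_e$ would be affine on an interval. This is impossible, because $A_e$ is analytic, bounded and nonconstant on $\mathbb R$.

*Step 5: counting.* For each line without a shifter, choose one endpoint that is not a hub, and let $J$ be the set of chosen buses. A chosen bus has exactly one direct terminal, namely that of the line for which it was chosen. Hence there are exactly $|J|$ lines without a shifter, and none of them has both ends in $J$.

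Let $m_J$ be the number of lines with both ends in $J$. Each of them has two shifted terminals, so there are at least $m-|J|+m_J$ shifters. Removing from $J$ one endpoint of each such line leaves an independent set. Therefore $|J|-m_J\le\operatorname{ind}(\mathcal G)$. ∎

The number in Theorem 3 equals the $m-n+1$ of [1] only when $\mathcal G$ is a star. In particular, a lossy tree needs no phase shifter for convexification, yet every tree other than a star needs at least one for a valid scheme. We make no claim about the number needed by nonmodular controllers tailored to one mesh network.

*Remark 2:* The proof also explains the logarithm in our law. Suppose that two hubs are adjacent and that the shifts on the line between them depend only on its angle, so that its shifters need no clock. Then $\Theta_k(s_k)-\Theta_l(s_l)$ depends only on $s_l-s_k$. By continuity, $\Theta_k$ and $\Theta_l$ are affine with a common slope, which is nonzero by Step 2. The phases must thus be affine in the logarithms of the prices.

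### F. Effect of Reactive Power Constraints

Remark 1 of [1] discusses adding reactive power constraints to the convex relaxation. The next theorem shows that communication-free optimality does not survive prescribed reactive injections.

Consider the path $1$–$2$–$3$–$4$ with identical admittances $g-\mathrm ib$, where $g,b>0$. Buses 1 and 4 have prescribed magnitudes. Buses 2 and 3 have prescribed reactive injections and magnitudes in $[0.9,1.1]$. These prescribed values are part of the data of the respective buses. Generator and line limits are wide enough to be inactive.

*Theorem 4:* There is a continuous three-parameter family of feasible instances on this path, with quadratic costs, for which no scheme has both of the following properties:

1. a steady state can be chosen continuously in the parameter;
2. every steady state is optimal whenever each bus has its data from some member of the family.

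This holds for every placement of phase shifters, even if one more real number, such as the frequency, is visible to all buses.

*Proof:* Let $U_k$ be the magnitudes, and let $P_k,Q_k$ be the injections. A line has

$$\begin{aligned}P_{kl}&=gU_k^2-U_kU_l(g\cos\alpha_{kl}-b\sin\alpha_{kl}),\\Q_{kl}&=bU_k^2-U_kU_l(b\cos\alpha_{kl}+g\sin\alpha_{kl}),\end{aligned}$$

with $\alpha_{lk}=-\alpha_{kl}$. Put $\lambda_1=\lambda_4=1$ and

$$H=\sum_k\lambda_kP_k+\mu_2Q_2+\mu_3Q_3.$$

The parameter $\xi=(\lambda_2,\mu_2,\lambda_3,\mu_3)$ ranges over a small ball around $(1,0,1,0)$ in the three-dimensional space

$$b\lambda_2-g\mu_2=b\lambda_3-g\mu_3.$$

Set $U_2=U_3=1$ and $\alpha_{23}=0$, so that $\partial H/\partial\alpha_{23}=0$.

At the center of the ball, $H$ is the total loss, and it is stationary at the flat voltage profile. There, the Jacobian of $(\partial H/\partial\alpha_{12},\partial H/\partial U_2)$ with respect to $(\alpha_{12},U_1)$ is $\operatorname{diag}(2g,-2g)$. The implicit function theorem gives continuous functions $\alpha_{12}(\xi)$ and $U_1(\xi)$ at which both derivatives vanish. Define $\alpha_{34}(\xi)$ and $U_4(\xi)$ symmetrically.

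The instance $\xi$ prescribes the values of $U_1,U_4,Q_2,Q_3$ at this point. Its costs are $\lambda_kp+\epsilon(p-P_k(\xi))^2$ for a small $\epsilon>0$.

We first check that this point is the unique optimum, with angles taken modulo $2\pi$. On the feasible set, the excess of the cost over its value at this point is at least the excess of $H$. Stationarity in the angles, together with closeness to the center, gives

$$H=\sum_ka_kv_k-\sum_{e=(k,l)}\kappa_e\sqrt{v_kv_l}\cos(\alpha_e-\alpha_e(\xi))$$

for constants $a_k$ and $\kappa_e>0$. After minimization over the angles, $H$ is strictly convex in $(v_2,v_3)$ and stationary at $(1,1)$. This proves the assertion.

Now suppose that a scheme has both properties. Along its continuous selection, the two terminal phasors of the middle line are determined by one phase $\vartheta(\xi)$. Let $\omega(\xi)$ be the additional shared number. By the Borsuk–Ulam theorem, there exist $\xi\ne\xi'$ with the same $(\vartheta,\omega)$. Give buses 1 and 2 their data and state under $\xi$, and buses 3 and 4 their data and state under $\xi'$. The result is a steady state, so it is optimal.

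The two reactive constraints have independent gradients, because $\partial Q_2/\partial\alpha_{12}$ and $\partial Q_3/\partial\alpha_{34}$ are close to $g$ and $-g$, while the cross derivatives vanish. Hence Lagrange multipliers exist. The marginal costs are $(1,\lambda_2,\lambda_3',1)$. Stationarity in $\alpha_{12}$ and $\alpha_{34}$ forces the multipliers to be $\mu_2$ and $\mu_3'$.

Compare stationarity in $\alpha_{23}$ and $U_2$ with the same conditions for the instance $\xi$. This gives

$$b\lambda_3'-g\mu_3'=b\lambda_3-g\mu_3,\qquad g\lambda_3'+b\mu_3'=g\lambda_3+b\mu_3.$$

Thus $(\lambda_3',\mu_3')=(\lambda_3,\mu_3)$. The symmetric comparison with $\xi'$ gives $(\lambda_2',\mu_2')=(\lambda_2,\mu_2)$. This contradicts $\xi\ne\xi'$. ∎

Once the magnitudes and the flow of a line are fixed, its common phase can carry one real number. Theorem 1 shows that this is enough for the active-power problem. In Theorem 4, three numbers would have to cross the middle line.

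## IV. Conclusions

Phase shifters can do more than convexify the active-power OPF problem. Under one local law, they turn bus phases into logarithms of prices. When the optimal prices are positive, a lossy and congested mesh network with droop dynamics then finds its global optimum without communication. For continuous modular schemes at unit voltages and nominal frequency, exactly $m-\operatorname{ind}(\mathcal G)$ phase shifters are needed. With prescribed reactive injections, no number suffices for a continuous scheme.

These results determine what is possible with ideal devices and a common clock. Actuator delays, limited shift ranges and the cost of the hardware, whose economic viability is questioned in [21], are not addressed here.
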